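# When Does Slack Help? Timely Coordination among Infinitely Many Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In the timely-coordinated response problem, agents must respond to an external input while obeying bounds on the differences between their response times. For finitely many responders with a shared clock, Gonczarowski showed that all implementable, strongly connected systems of such bounds are solvable in the same networks. In particular, almost simultaneous response is solvable only where simultaneous response is. We ask whether this remains true for infinitely many responders.

We work in discrete time, with a shared clock, deterministic protocols with unrestricted states, and implementable, strongly connected constraints. We characterise solvability in networks of every cardinality, and determine exactly when solvability of one constraint implies solvability of another. For infinitely many responders, every additional time unit of slack makes the problem solvable in more networks.

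For countably infinitely many responders, we compute how large a network must be for this to happen. The least size at which approximate and exact simultaneity differ is $\mathrm{non}(\mathcal{MA})$, the least size of a set of reals that is not meager-additive. The least size at which two positive amounts of slack differ is $\mathrm{non}(\mathcal M)$, the least size of a nonmeager set. The least sizes at which exact and approximate simultaneity are solvable without a broom are $\mathfrak b$ and $\mathrm{add}(\mathcal M)$, respectively. Consequently, whether slack can help in a network of $\aleph_1$ agents is independent of ZFC.

## 1 Introduction

When agents cannot act at exactly the same moment, a natural remedy is to let them act at nearly the same moment. Halpern and Moses [10] introduced this relaxation along with its epistemic counterpart. Gonczarowski [8] extended it to arbitrary pairwise timing constraints, in a model that allows infinitely many agents. One of his conclusions is that, given a shared clock and finitely many responders, such slack may speed up a solution but never creates one.

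### 1.1 An Informal Example

The following example shows that this conclusion depends on finiteness.

**Example 1.1.** A warning service operates one siren for each finite binary string $\sigma$, and one relay for each infinite binary string $x$. An alarm is sent to all relays. Each relay eventually receives it, but there is no bound on when. Relay $x$ is guaranteed to reach siren $\sigma$ within one time unit, unless $\sigma$ is a prefix of $x$, in which case the guarantee is $|\sigma|+1$ time units. No other channel carries a time guarantee. All agents share a clock.

The sirens cannot be made to sound simultaneously. Intuitively, for every deadline $t$, each relay is too slow for one of the finitely many sirens of length $t$.

The sirens can, however, be made to sound within one time unit of each other. Under this requirement, a siren that sounds at time $t$ must know that a second siren will sound by $t+1$, that the second knows that a third will sound by $t+2$, and so on. The $m$-th siren of such a chain disqualifies at most a $2^{-(t+m)}$ fraction of the relays. Thus no chain disqualifies more than a small fraction of them, and we show that this suffices for a protocol.

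The service uses a continuum of relays. We show that no countable network has the same behaviour, and that ZFC does not decide whether some network of $\aleph_1$ agents has it.

### 1.2 Overview

All our results concern the discrete-time shared-clock model of Section 2, and implementable, strongly connected constraints. "Slack $\varepsilon$" is the requirement that every two responses be at most $\varepsilon$ time units apart. Our contributions are:

1. A necessary and sufficient condition on the network for solvability, for any number of agents (Theorem 3.2).
2. A necessary and sufficient condition on two constraints for every network that solves the first to solve the second (Theorem 4.2). For infinitely many responders, the slacks $0,1,2,\dots$ form a strict hierarchy.
3. For every constraint on countably infinitely many responders, the least size of a network that solves it but cannot keep any rigid schedule satisfying it (Theorem 5.4). If this size exists, it is $\mathrm{non}(\mathcal M)$ or $\mathrm{non}(\mathcal{MA})$, according to whether a certain preorder has finite width.
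4. The following exact thresholds, again for countably infinitely many responders (Theorems 5.6 and 5.8). Here $1\le\varepsilon<\varepsilon'$, and a *hub* is an agent that can learn of the input and reach all responders within one common time bound.

| Property of the network | Least number of agents |
|---|---|
| solves slack $\varepsilon$, has no hub | $\mathrm{add}(\mathcal M)$ |
| solves slack $0$, has no hub | $\mathfrak b$ |
| solves slack $\varepsilon$, but not slack $0$ | $\mathrm{non}(\mathcal{MA})$ |
| solves slack $\varepsilon'$, but not slack $\varepsilon$ | $\mathrm{non}(\mathcal M)$ |

The closest earlier results are in [8, Chapter 9], and are surveyed in Section 3.1. Gonczarowski and Moses [9] characterise solvability by the attainment of timely common knowledge, and note that their results extend to infinitely many agents. That characterisation is a condition on runs rather than on the network. Halpern and Shore [11] study the logic of common knowledge among infinitely many agents. Cardinal invariants of the meager ideal appear in the hat problems of Hardin and Taylor [12]. We know of no earlier appearance of such invariants in timed coordination.

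## 2 Model and Notation

We write $\omega=\{0,1,2,\dots\}$. "Almost all" means all but finitely many.

### 2.1 Contexts

We use the discrete-time shared-clock model of [8, Chapter 3]. A *context* $\gamma$ is a directed graph on a set of agents, whose cardinality we denote by $|\gamma|$. Each edge, or *channel*, $(u,v)$ has a bound $\beta(u,v)\in\{1,2,\dots\}\cup\{\infty\}$. A message sent along it at time $t\in\omega$ is delivered exactly once, at some finite time $t'$ with $t<t'\le t+\beta(u,v)$.

An external input $\tilde e$ may occur once, at any time, and is observed by an agent $s$. A run in which it occurs is *triggered*.

At each time, each agent changes its state, sends any set of messages, and possibly *responds*. It does so as a deterministic function of the clock, its previous state, and the events it currently observes. States and messages are unrestricted.

We denote by $R$ the set of agents reachable from $s$ along channels, including $s$. We denote by $d(u,v)$ the distance from $u$ to $v$ with respect to $\beta$. Thus $d(u,u)=0$, and $d(u,v)=\infty$ if no path of bounded channels leads from $u$ to $v$.

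### 2.2 Constraints

Let $I$ be a set of at least two agents, called *responders*. Let $\delta$ assign an integer or $\infty$ to each ordered pair of distinct responders. We say that $\gamma$ *solves* $\delta$ if some protocol satisfies the following:

- In every triggered run, each $i\in I$ responds exactly once, at a time $t_i$, and $t_j\le t_i+\delta(i,j)$ for all distinct $i,j\in I$.
- In every other run, no responder responds.

This is the timely-coordinated response problem of [8].

We assume throughout that $\delta$ is *implementable*, i.e. that some function $I\to\omega$ satisfies these inequalities. We also assume that it is *strongly connected*, i.e. that the pairs with $\delta(i,j)<\infty$ form a strongly connected graph. Replacing $\delta$ by the distance function of this graph does not change the problem, and this function is bounded below in each row [8, Remark 5.6 and Lemma 5.7]. We may therefore adopt the following definition.

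**Definition 2.1 (Constraint).** A *constraint* is a function $\delta:I^2\to\mathbb Z$ such that $\delta(i,i)=0$, the triangle inequality holds, and $\delta(i,\cdot)$ is bounded below for every $i$.

*Slack* $\varepsilon\in\omega$ is the constraint equal to $\varepsilon$ on all pairs of distinct responders. Slack $0$ is simultaneous response.

### 2.3 Tours

For a finite sequence $p=(p_0,\dots,p_n)$ of responders, let
$$L_m(p)=\sum_{k<m}\delta(p_k,p_{k+1}).$$
Fix a responder $o$. A *tour* is such a sequence with $p_0=o$. It is *closed* if also $p_n=o$.

Let $\ell_p(j)$ be the value of $L_m(p)$ at the first visit of $p$ to $j$, and let $\ell_p(j)=\infty$ if $j$ is not on $p$. The triangle inequality gives the following facts:

- $\ell_p(j)\ge\delta(o,j)$.
- Closed tours have nonnegative length.
- Every visit to $j$ has $L_m(p)\ge\ell_p(j)$.
- Deleting repeated visits does not increase $\ell_p$.

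For constraints named $\delta'$ and $\delta^\circ$, we write $\ell'_p$ and $\ell^\circ_p$.

## 3 A Criterion for Solvability

### 3.1 Background

Ben-Zvi and Moses [3] showed that simultaneous response of finitely many agents requires a *broom*. This is an event that is causally preceded by $\tilde e$, and from which bounded channels lead to all responders by the time of the response. Gonczarowski showed that a general constraint requires a chain of events for each tour, called a *path-traversing centipede* [8, Theorem 6.34]. He deduced that for finite $I$, all constraints are solved by the same contexts [8, Corollary 9.7].

For countably infinite $I$, he showed that a triggered run of a simultaneous-response protocol contains either a broom for all of $I$, or infinitely many brooms for each finite subset of $I$ [8, Theorem 9.10]. He then excluded the second case by restricting to *finite-influence* protocols, in which every response is already brought about by finitely many nondeterministic events. Under this restriction, the equivalence extends to bounded constraints on infinite sets [8, Corollary 9.15].

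We impose no such restriction. Our proof below is self-contained, but it adapts the run-pruning argument of [3] and [8, Theorem 6.34]. Our protocol is a variant of the response logic of [8, Corollary 6.35], in which a single event serves a whole tour.

### 3.2 Obstructions

**Definition 3.1 (Obstruction).** A tour $p$ *catches* an agent $v$ *at* $t\in\omega$ if $d(v,j)>t+\ell_p(j)$ for some $j$ on $p$. An *obstruction* to $\delta$ is a sequence of tours $(p^t)_{t\in\omega}$ such that every $v\in R$ is caught by $p^t$ at $t$ for almost all $t$.

Equivalently, $p$ catches $v$ at $t$ if $d(v,p_m)>t+L_m(p)$ for some $m$.

**Theorem 3.2 (Solvability).** *A context solves a constraint $\delta$ iff there is no obstruction to $\delta$ in it.*

*Proof.* $\Leftarrow$: Assume that there is no obstruction, and consider the following protocol. At the first time $a(v)$ at which an agent $v$ observes $\tilde e$ or receives a message, it creates the record $(v,a(v))$. Every agent immediately sends each record that is new to it on all of its channels.

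Agent $i\in I$ is *ready* at $t$ if, for every finite sequence $q$ of responders starting at $i$, it holds at $t$ a record $(v,a(v))$ such that
$$a(v)+d(v,q_m)\le t+L_m(q)\quad\text{for all }m.\tag{1}$$
Each responder responds the first time it is ready.

If $\tilde e$ does not occur, there are no records and hence no responses. Consider a triggered run. Every $v\in R$ creates a record, and every agent $j$ holds it by time $a(v)+d(v,j)$. Hence the case $m=0$ of (1) already implies that $i$ holds the record at $t$. So $i$ is ready at $t$ iff for every $q$ starting at $i$, some $v\in R$ satisfies (1).

Suppose that $i$ is ready at $t$. Applying (1) to sequences that begin with $i,j$ shows that $t+\delta(i,j)\ge0$ and that $j$ is ready at $t+\delta(i,j)$. Thus, if $o$ is ever ready, then all responders respond and their response times satisfy $\delta$.

Suppose that $o$ is never ready. For each $t$, let $p^t$ be a tour witnessing that $o$ is not ready at $2t$. For $v\in R$ and $t\ge a(v)$, some $m$ satisfies
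$$d(v,p^t_m)>2t-a(v)+L_m(p^t)\ge t+L_m(p^t).$$
So $(p^t)$ is an obstruction, a contradiction.

$\Rightarrow$: Let $(p^t)$ be an obstruction. Choose $h:R\to\omega$ such that $p^t$ catches $v$ at $t$ whenever $t\ge h(v)$. Assume for contradiction that a protocol $P$ solves $\delta$. Fix initial states, and let $r$ be the triggered run given by the following rules:

- The input $\tilde e$ occurs at time $h(s)$.
- A message on a bounded channel takes exactly its bound.
- A message on an unbounded channel to an agent outside $R$ takes one time unit.
- A message sent at time $t$ on an unbounded channel to $v\in R$ arrives at time $\max\{t+1,h(v)\}$.

Call $\tilde e$ and the deliveries of the last kind *free events*. A free event due at time $k$ is observed by a member of
$$V_k=\{v\in R: h(v)\le k\}.$$

For $W\subseteq V_k$, let $r(k,W)$ be the execution of $P$ under the same rules, with some free events suppressed. We suppress all those due after time $k$, and those due at time $k$ whose observer is outside $W$. Note that $r(k,V_k)=r(k+1,\emptyset)$. We need two properties of these executions.

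**(A)** *If $i\in I$ responds by time $t$ in $r(k,W)$, then every $j\in I$ responds by time $t+\delta(i,j)$ in $r(k,W)$. No responder responds in $r(0,\emptyset)$.*

Indeed, every finite prefix of $r(k,W)$ extends to a run of $P$, by delivering the suppressed messages after the prefix ends. For $r(0,\emptyset)$, this run may be taken to be untriggered. Both assertions now follow from the correctness of $P$.

**(B)** *If $W,W'\subseteq V_k$ contain the same agents $v$ with $k+d(v,j)\le t$, then $j$ has the same states and actions up to time $t$ in $r(k,W)$ and in $r(k,W')$.*

We argue by induction on $t$, for all agents $j$ at once. The two executions coincide before time $k$. For $t\ge k$, it suffices to compare the events that $j$ observes at $t$.

- A delivery on a bounded channel $(u,j)$ was sent at $t-\beta(u,j)$. The induction hypothesis applies to $u$ at that time, since $d(v,j)\le d(v,u)+\beta(u,j)$.
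- A delivery to $j\notin R$ comes from some $u\notin R$. The hypothesis applies to $u$, since $d(v,u)=\infty$ for all $v\in R$.
- Free events occur at $t$ only if $t=k$. They are then determined by the common history before $k$ and by whether $j$ belongs to the chosen set. Since $d(j,j)=0$, we have $j\in W$ iff $j\in W'$.

This proves (B).

We now show, by induction on $k$, that no responder responds in $r(k,\emptyset)$. The case $k=0$ is part of (A). Suppose that the statement holds for $k$, but that some responder responds in $r(k+1,\emptyset)=r(k,V_k)$. By (A), $o$ responds there by some time $t\ge k$. Write $p=p^t=(p_0,\dots,p_n)$, and define
$$W_0=V_k,\qquad W_{m+1}=\{v\in W_m: d(v,p_m)\le t+L_m(p)\}.$$

Suppose that $p_m$ responds by $t+L_m(p)$ in $r(k,W_m)$, as is the case for $m=0$. By (B), it also does so in $r(k,W_{m+1})$. If $m<n$, then by (A), $p_{m+1}$ responds by $t+L_{m+1}(p)$ in $r(k,W_{m+1})$. Continuing in this way, we find that $p_n$ responds in $r(k,W_{n+1})$.

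Since $t\ge k$, the tour $p$ catches every member of $V_k$ at $t$. Hence $W_{n+1}=\emptyset$, contradicting the induction hypothesis.

Finally, $r$ agrees with $r(k,\emptyset)$ before time $k$, for every $k$. So no responder responds in the triggered run $r$, a contradiction. ∎

### 3.3 Relay Contexts

All our examples have the following form.

**Definition 3.3 (Relay Context).** Let $(f_x)_{x\in X}$ be a family of functions $I\to\{1,2,\dots\}$. Its *relay context* has as agents the source $s$, the responders, and one *relay* for each $x\in X$. Every ordered pair of distinct agents is a channel. We set $\beta(x,j)=f_x(j)$ for $x\in X$ and $j\in I$, and all other bounds are $\infty$.

In this context, $d(x,j)=f_x(j)$. The source and the responders are caught at all times by any tour that visits two responders, and extending a tour preserves its catches. Hence, when looking for an obstruction, we need only consider the relays.

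We can now verify Example 1.1. For slack $0$, a tour through all strings of length $t$ catches every relay at $t$, so there is an obstruction.

For slack $1$, consider a tour $p$ without repetitions and a time $t\ge1$. Its entry $p_m$ catches $x$ only if $p_m$ is a prefix of $x$ of length at least $t+m$. So $p$ catches at $t$ a set of relays of coin-tossing measure at most $2^{1-t}$. By the Borel–Cantelli lemma, for any sequence $(p^t)$, some relay is caught only finitely often. Thus there is no obstruction.

## 4 Comparing Constraints

Recall that $\mathrm{non}(\mathcal M)$ is the least size of a nonmeager subset of the Cantor space $2^\omega$.

**Definition 4.1.** For constraints $\delta,\delta'$ on $I$, write $\delta\preceq\delta'$ if there is $C\in\omega$ with the following property: for every tour $p$ there is a tour $q$ such that
$$\ell_q(j)\le\ell'_p(j)+C\quad\text{for all $j$ on $p$.}$$

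**Theorem 4.2 (Comparison).** *Let $\delta,\delta'$ be constraints on a set $I$ of any cardinality.*

1. *If $\delta\preceq\delta'$, then every context that solves $\delta$ solves $\delta'$.*
2. *Otherwise, some relay context with at most $\mathrm{non}(\mathcal M)$ relays solves $\delta$ but not $\delta'$.*

*Proof.* For the first part, let $(p^t)$ be an obstruction to $\delta'$, and let $q^t$ be the tour that Definition 4.1 provides for $p^{t+C}$. If $d(v,j)>t+C+\ell'_{p^{t+C}}(j)$, then $d(v,j)>t+\ell_{q^t}(j)$. So $(q^t)$ is an obstruction to $\delta$, and Theorem 3.2 applies.

For the second part, we first show that the failure of $\delta\preceq\delta'$ is not caused by finitely many responders. We claim that for every finite $S\subseteq I$ and every $C$, there is a tour $p$ such that every tour $q$ has
$$\ell_q(j)>\ell'_p(j)+C\quad\text{for some $j\notin S$ on $p$.}$$

Suppose that this fails for some $S$ and $C$. Then each $p$ is matched outside $S$, up to $C$, by some $q$. Prefix $q$ with a fixed closed tour $z$ through $S$. This delays the visits outside $S$ by at most the length of $z$. It reaches each $j\in S$ at $\ell_z(j)$, which exceeds $\ell'_p(j)$ by at most the constant $\ell_z(j)-\delta'(o,j)$. Hence $\delta\preceq\delta'$, a contradiction.

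Apply the claim recursively, with $S=B_0\cup\dots\cup B_{k-1}$ and $C=k+1$, to obtain a tour $p^k$. Let $B_k$ be the set of responders on $p^k$ that lie outside $S$. For $j\in B_k$, set $D(j)=k+1+\ell'_{p^k}(j)$. The sets $B_k$ are finite and pairwise disjoint, and
$$\text{for every tour $q$ and every $k$, some $j\in B_k$ has }\ell_q(j)>D(j).\tag{2}$$

The space $Y=\prod_kB_k$ is nonempty, and is either finite or homeomorphic to $2^\omega$. Choose a nonmeager $X\subseteq Y$ with $|X|\le\mathrm{non}(\mathcal M)$. For $x\in Y$, let
$$f_x(j)=\begin{cases}\max\{1,D(j)\}&\text{if $j=x(k)$ for some $k$,}\\ 1&\text{otherwise.}\end{cases}$$
Consider the relay context of $(f_x)_{x\in X}$. It does not solve $\delta'$, since $p^t$ catches every relay $x$ at $t$, by means of the responder $x(t)$.

To see that it solves $\delta$, let $(q^t)$ be any sequence of tours. Let $U_t$ be the set of $x\in Y$ such that $f_x(j)\le t+\ell_{q^t}(j)$ for all $j$ on $q^t$. This set is open, because $q^t$ meets only finitely many of the sets $B_k$.

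We claim that $\bigcup_{t\ge t_0}U_t$ is dense for every $t_0$. Given $x(0),\dots,x(n-1)$, choose $t\ge t_0$ so large that:

- $t+\delta(o,j)\ge1$ for all $j\in I$;
- $t+\delta(o,j)\ge D(j)$ for all $j\in B_0\cup\dots\cup B_{n-1}$.

For $k\ge n$, use (2) to choose $x(k)\in B_k$ with $\ell_{q^t}(x(k))>D(x(k))$. Then $x\in U_t$, as required.

The points that lie in infinitely many $U_t$ therefore form a comeager set, which meets $X$. So $(q^t)$ is not an obstruction to $\delta$. ∎

**Corollary 4.3 (Every Unit of Slack Counts).** *If $I$ is infinite, then for every $\varepsilon\in\omega$, some context solves slack $\varepsilon+1$ but not slack $\varepsilon$.*

*Proof.* With slack $\varepsilon$, a tour through $n+1$ distinct responders reaches all of them by $\varepsilon n$. With slack $\varepsilon+1$, any tour through them reaches the last one no earlier than $(\varepsilon+1)n$. The difference is unbounded, so Theorem 4.2(2) applies. ∎

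## 5 How Many Agents Are Needed?

Throughout this section, $I$ is countably infinite. We denote by $\mathrm{sep}(\delta,\delta')$ the least size of a context that solves $\delta$ but not $\delta'$. By Theorem 4.2, it exists iff $\delta\not\preceq\delta'$, and it is then at most $\mathrm{non}(\mathcal M)$.

### 5.1 Background

We use three more cardinal characteristics of the continuum (see [2]).

- $\mathfrak b$ is the least size of a family of functions $\omega\to\omega$ such that no single function dominates each member at almost all arguments.
- $\mathrm{add}(\mathcal M)$ is the least number of meager subsets of $2^\omega$ whose union is nonmeager.
- $\mathrm{non}(\mathcal{MA})$ is the least size of a set $X\subseteq2^\omega$ that is not *meager-additive*, i.e. such that $X+M$ is nonmeager for some meager $M$. Addition is coordinatewise modulo 2.

These cardinals and $\mathrm{non}(\mathcal M)$ all lie between $\aleph_1$ and $2^{\aleph_0}$. Under Martin's axiom they all equal $2^{\aleph_0}$.

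Let $b:\omega\to\{1,2,\dots\}$, and write $\prod b=\prod_k\{0,\dots,b(k)-1\}$. Call $X\subseteq\prod b$ *guessable* if there are $y\in\prod b$ and a partition of $\omega$ into consecutive nonempty finite intervals $K_0,K_1,\dots$ such that every $x\in X$, for almost all $n$, agrees with $y$ somewhere in $K_n$.

We rely on the following known results.

- **(F1)** (Bartoszyński and Judah [1]; see [5, Theorem 2.12].) $\mathrm{non}(\mathcal{MA})$ is the least size of a non-guessable subset of $\prod b$, over all $b$.
- **(F2)** (Talagrand; see [5, Theorem 2.3].) For every meager $X\subseteq2^\omega$, there are $z\in2^\omega$ and an interval partition such that each $x\in X$ differs from $z$ somewhere in almost every interval. Thus $X$ is guessable, with $y=1-z$.
- **(F3)** (Pawlikowski [14]; see [5, Theorem 1.8].) $\mathrm{add}(\mathcal M)=\min\{\mathfrak b,\mathrm{non}(\mathcal{MA})\}$.

Moreover, $\mathrm{non}(\mathcal{MA})\le\mathrm{non}(\mathcal M)$. Each of the following is consistent with ZFC [5, Section 1]:
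$$\mathfrak b<\mathrm{non}(\mathcal{MA}),\qquad \mathrm{non}(\mathcal{MA})<\mathfrak b,\qquad \aleph_1=\mathrm{non}(\mathcal{MA})<\mathrm{non}(\mathcal M).$$

Obstructions to slack $0$ and to positive slack resemble the Hurewicz and Gerlits–Nagy covering properties, respectively (see [13]), and this resemblance guided our proofs. The next lemma, and the device of giving each guess its own coordinate in Theorem 5.4, are standard arguments in this area (cf. [2]).

**Lemma 5.1.** *If $w\ge1$ is finite, then every $X\subseteq w^\omega$ with $|X|<\mathrm{non}(\mathcal M)$ is guessable.*

*Proof.* The case $w=1$ is trivial, and the case $w=2$ follows from (F2). Assume the lemma for $w$, and let $X\subseteq(w+1)^\omega$.

Apply the case of two values to the indicator functions of the sets $\{k:x(k)=w\}$, obtaining a guess $z$ and intervals $(K_n)$. For $a<w$, let $y_a(k)=w$ if $z(k)=1$, and $y_a(k)=a$ otherwise. For each $x\in X$ and almost all $n$, there is $x'(n)<w$ such that $x$ agrees with $y_{x'(n)}$ somewhere in $K_n$. Set $x'(n)=0$ for the remaining $n$.

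By induction, the functions $x'$ are guessed by some $y'$ and intervals $(K'_m)$. Let $y$ agree with $y_{y'(n)}$ on each $K_n$. Then $y$ and the intervals $\bigcup_{n\in K'_m}K_n$ guess $X$. ∎

### 5.2 Merging Tours

An obstruction uses one tour for each time. The following lemma, which gives our lower bounds, shows that in small contexts several tours for each time are no more powerful.

**Lemma 5.2 (Merging).** *For each $t$, let $Q_t$ be a nonempty finite set of tours. Assume that every $v\in R$ is, for almost all $t$, caught at $t$ by some member of $Q_t$. Then there is an obstruction in each of the following cases:*

1. *$|\gamma|<\mathrm{non}(\mathcal{MA})$.*
2. *$|\gamma|<\mathrm{non}(\mathcal M)$ and $\sup_t|Q_t|<\infty$.*

*Proof.* By appending $o$, we may assume that all the tours are closed. Let $\lambda_t\ge0$ be the greatest length of a tour in $Q_t$. Choose $t_0<t_1<\cdots$ such that
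$$t_k\ge k+\sum_{l<k}\lambda_{t_l}.$$
List $Q_{t_k}$ as $q_{k,0},\dots,q_{k,b(k)-1}$. In the second case, allow repetitions so that $b$ is constant.

For $v\in R$, let $x_v(k)$ be the index of a tour that catches $v$ at $t_k$, or $0$ if there is none. By (F1) in the first case and Lemma 5.1 in the second, the functions $x_v$ are guessed by some $y$ and intervals $(K_t)_{t\in\omega}$. Let $p^t$ be the concatenation of the tours $q_{k,y(k)}$ for $k\in K_t$, in increasing order of $k$.

If $k\in K_t$, then $k\ge t$. Hence the part of $p^t$ preceding $q_{k,y(k)}$ has length at most $t_k-k\le t_k-t$. It follows that $p^t$ catches at $t$ every agent that $q_{k,y(k)}$ catches at $t_k$.

For each $v\in R$ and almost all $t$, some $k\in K_t$ has $x_v(k)=y(k)$, and this index belongs to a tour that catches $v$ at $t_k$. So $(p^t)$ is an obstruction. ∎

### 5.3 Slack versus Rigid Schedules

One way to solve $\delta$ is to fix an implementation $\tau:I\to\omega$ in advance, and to respond according to a translate of it. This is the *tightly-timed response* problem of Ben-Zvi and Moses [4], given by the constraint $(i,j)\mapsto\tau(j)-\tau(i)$. Define
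$$\delta^\circ(i,j)=\delta(o,j)-\delta(o,i).$$
This is the tight constraint of the implementation $j\mapsto\delta(o,j)+c$, for large $c$. It satisfies $\delta^\circ\le\delta$, and $\ell^\circ_p(j)=\delta(o,j)$ for every $j$ on $p$.

Every implementation satisfies $\tau(j)-\tau(o)\le\delta(o,j)$. By Theorem 4.2(1), a context can therefore keep some rigid schedule satisfying $\delta$ iff it solves $\delta^\circ$. So $\mathrm{sep}(\delta,\delta^\circ)$ is the least size at which the slack in $\delta$ is of use.

**Definition 5.3 (Detour and Width).** Let
$$\rho(i,j)=\delta(o,i)+\delta(i,j)-\delta(o,j).$$
This is a nonnegative integer, and $\rho$ satisfies the triangle inequality.

- The *detour* of a tour $p$ at a responder $j$ on it is $\ell_p(j)-\delta(o,j)$. It equals the sum of $\rho$ along $p$ up to the first visit to $j$. (In vehicle routing it is called regret [7].)
- We say that $\delta$ has *bounded detours* if, for some $C$, every finite $J\subseteq I$ is visited by a tour whose detour at each $j\in J$ is at most $C$.
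- Write $i\sqsubseteq j$ if $\rho(i,j)=0$. This is a preorder in which $o$ is least. The *width* of $\delta$ is the supremum of the sizes of its finite antichains.

**Theorem 5.4 (Trichotomy).** *Let $\delta$ be a constraint on a countably infinite set.*

1. *If $\delta$ has bounded detours, then every context that solves $\delta$ solves $\delta^\circ$.*
2. *If $\delta$ has finite width but does not have bounded detours, then $\mathrm{sep}(\delta,\delta^\circ)=\mathrm{non}(\mathcal M)$.*
3. *If $\delta$ has infinite width, then $\mathrm{sep}(\delta,\delta^\circ)=\mathrm{non}(\mathcal{MA})$.*

*Proof.* Having bounded detours means exactly that $\delta\preceq\delta^\circ$. Thus Theorem 4.2 gives the first part and the upper bound in the second.

*Lower bounds.* Let $(p^t)$ be an obstruction to $\delta^\circ$. Partition the responders on $p^t$ into chains of $\sqsubseteq$. If $\delta$ has finite width $w$, then by Dilworth's theorem [6] we may use at most $w$ chains.

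Listing a chain in increasing order after $o$ gives a tour all of whose detours are zero. Let $Q_t$ be the set of these tours. Every agent that $p^t$ catches at $t$ with respect to $\delta^\circ$ is caught at $t$, with respect to $\delta$, by a member of $Q_t$. By Lemma 5.2, there is an obstruction to $\delta$ if $|\gamma|<\mathrm{non}(\mathcal{MA})$, and also if the width is finite and $|\gamma|<\mathrm{non}(\mathcal M)$.

*The upper bound in the third part.* By (F1), choose $b$ and a non-guessable $X\subseteq\prod b$ of size $\mathrm{non}(\mathcal{MA})$. As the width is infinite, there are pairwise disjoint antichains $A_1,A_2,\dots$ with
$$|A_n|=\prod_{k<(n+1)^3}b(k).$$
Identify $A_n$ with the set of initial segments of length $(n+1)^3$ of members of $\prod b$. For $x\in X$, let $x_n\in A_n$ be its initial segment, and let
$$f_x(j)=\begin{cases}\max\{1,\delta(o,j)+n\}&\text{if $j=x_n$ for some $n$,}\\ 1&\text{otherwise.}\end{cases}$$
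The relay context of this family has size $\mathrm{non}(\mathcal{MA})$. It does not solve $\delta^\circ$, since with respect to $\delta^\circ$, a tour through $A_{t+1}$ catches every relay at $t$.

Assume for contradiction that $(q^t)$ is an obstruction to $\delta$. A tour has distinct detours at distinct members of an antichain. Indeed, if the detours were equal, then $\rho$ would vanish along the tour between the two first visits, and the two members would be comparable.

Hence, for $t<n$ and $e<n$, at most one member of $A_n$ is visited by $q^t$ with detour $e$. Denote it by $\sigma_{n,t,e}$ when it exists. Assign to it the coordinate
$$c(n,t,e)=n^3+tn+e<(n+1)^3.$$
Distinct triples receive distinct coordinates. So there is $y\in\prod b$ that agrees with each $\sigma_{n,t,e}$ at $c(n,t,e)$.

For each $t$, let $C_t$ be the set of coordinates $c(n,t,e)$ for which $\sigma_{n,t,e}$ exists. This set is finite, since $q^t$ meets finitely many of the $A_n$. All its elements exceed $t$.

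Let $t$ be so large that $t+\delta(o,j)\ge1$ for all $j$, and suppose that $q^t$ catches $x$ at $t$. Then $q^t$ visits some $x_n$, with a detour $e$ satisfying $n>t+e$. Thus $x_n=\sigma_{n,t,e}$, and $x$ agrees with $y$ at $c(n,t,e)\in C_t$.

So every $x\in X$ agrees with $y$ somewhere in $C_t$, for almost all $t$. Recursively choose $t_0<t_1<\cdots$ and an interval partition $(K_m)$ such that $C_{t_m}\subseteq K_m$. Then $y$ and $(K_m)$ guess $X$, a contradiction. ∎

**Example 5.5.** Place the responders on the vertices of a connected graph, and require only that neighbours respond at most one time unit apart. Then $\delta$ is the graph metric. Let $o$ be the origin in each of the following graphs.

- On the half-line $\omega$, the responders form a single chain. Slack never helps.
- On the line $\mathbb Z$, the width is 2, and visiting both $n$ and $-n$ requires a detour of at least $2n$. Slack first helps at size $\mathrm{non}(\mathcal M)$.
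- On the grid $\mathbb Z^2$, the responders at any given distance from $o$ form an antichain. Slack first helps at size $\mathrm{non}(\mathcal{MA})$.

### 5.4 Constant Slack

**Theorem 5.6.** *For countably infinitely many responders and integers $1\le\varepsilon<\varepsilon'$,*
$$\mathrm{sep}(\varepsilon,0)=\mathrm{non}(\mathcal{MA})\qquad\text{and}\qquad\mathrm{sep}(\varepsilon',\varepsilon)=\mathrm{non}(\mathcal M).$$

*Proof.* Let $\delta$ be slack $\varepsilon$. Then $I\setminus\{o\}$ is an antichain. Also, $\ell^\circ_p$ takes only the values $0$ and $\varepsilon$ on $p$, so by Theorem 4.2(1), the same contexts solve $\delta^\circ$ and slack $0$. The first equality now follows from Theorem 5.4(3).

The upper bound in the second equality follows from Corollary 4.3 and Theorem 4.2. For the lower bound, let $|\gamma|<\mathrm{non}(\mathcal M)$, and let $(p^t)$ be an obstruction to slack $\varepsilon$. We may assume that its tours have no repetitions.

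Split $p^{t+\varepsilon}=(o,p_1,p_2,\dots)$ into the two tours
$$(o,p_1,p_3,\dots)\qquad\text{and}\qquad(o,p_2,p_4,\dots),$$
and let $Q_t$ consist of these. With slack $2\varepsilon$, one of them reaches $p_m$ at $2\varepsilon\lceil m/2\rceil\le\varepsilon m+\varepsilon$. Thus an agent caught by $p^{t+\varepsilon}$ at $t+\varepsilon$ with slack $\varepsilon$ is caught by a member of $Q_t$ at $t$ with slack $2\varepsilon$.

By Lemma 5.2(2), $\gamma$ does not solve slack $2\varepsilon$. Iterating, it does not solve slack $2^k\varepsilon$ for any $k$, and so it does not solve slack $\varepsilon'$. ∎

**Corollary 5.7 (Independence).** *For countably infinitely many responders, each of the following statements is independent of ZFC, provided that ZFC is consistent.*

1. *Every context with at most $\aleph_1$ agents that solves slack $1$ solves slack $0$.*
2. *Every context with at most $\aleph_1$ agents that solves some positive slack solves slack $1$.*

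*It is also consistent that the first statement fails while the second holds.*

*Proof.* By Theorem 5.6, the statements are equivalent to $\mathrm{non}(\mathcal{MA})>\aleph_1$ and $\mathrm{non}(\mathcal M)>\aleph_1$, respectively. Both fail under the continuum hypothesis. Both hold under Martin's axiom with $2^{\aleph_0}>\aleph_1$. The last assertion follows from the consistency of $\aleph_1=\mathrm{non}(\mathcal{MA})<\mathrm{non}(\mathcal M)$. ∎

### 5.5 Coordination without a Broom

Call $v\in R$ a *hub* for $\delta$ if
$$\sup_{j\in I}\bigl(d(v,j)-\delta(o,j)\bigr)<\infty.$$
For constant slack, this says that $d(v,\cdot)$ is bounded on $I$. The observer of a broom for all of $I$ by a common time is such a hub. So in a context with no such hub, no run of any protocol contains such a broom.

**Theorem 5.8 (Hubs).** *Let $\delta$ be a constraint on a countably infinite set.*

1. *A context with a hub for $\delta$ solves $\delta$. The converse holds in contexts of size less than $\mathrm{add}(\mathcal M)$.*
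2. *The least size of a context that solves slack $\varepsilon$ and has no hub for it is $\mathfrak b$ if $\varepsilon=0$, and $\mathrm{add}(\mathcal M)$ if $\varepsilon\ge1$.*

*Proof.* Since $\ell_p(j)\ge\delta(o,j)$, no tour catches a hub at large $t$. So a context with a hub has no obstruction.

Enumerate $I$ as $j_0=o,j_1,j_2,\dots$, and suppose that there is no hub and that $|\gamma|<\mathfrak b$. For $v\in R$, let $g_v(t)$ be the least $n$ with $d(v,j_n)>t+\delta(o,j_n)$. Some function $H$ dominates each $g_v$ at almost all $t$. The tours $(j_0,\dots,j_{H(t)})$ then form an obstruction to $\delta^\circ$.

For slack $0$ we have $\delta^\circ=\delta$, which gives the lower bound $\mathfrak b$. If also $|\gamma|<\mathrm{non}(\mathcal{MA})$, then by Theorem 5.4, $\gamma$ does not solve $\delta$. By (F3), this proves the first part, and with it the lower bound $\mathrm{add}(\mathcal M)$.

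For the upper bounds, let $X$ be a family of $\mathfrak b$ strictly increasing functions that no single function eventually dominates. For $g\in X$, let
$$f_g(j_n)=\min\{m\ge1: g(m)\ge n\}.$$
Each $f_g$ is unbounded, so the relay context has no hub for constant slack.

Suppose that $(p^t)$ is an obstruction to slack $0$, and let $H(t)$ be the greatest index of a responder on $p^t$. If $p^t$ catches $g$ at $t\ge1$, then $f_g(j_n)>t$ for some $n\le H(t)$, and so $g(t)<H(t)$. Hence $H$ eventually dominates every member of $X$, a contradiction. Thus this context, of size $\mathfrak b$, solves slack $0$, and therefore every slack.

For $\varepsilon\ge1$, Theorem 5.6 also gives a context of size $\mathrm{non}(\mathcal{MA})$ that solves slack $\varepsilon$ but not slack $0$. By the first part, it has no hub. By (F3), the smaller of these two contexts has size $\mathrm{add}(\mathcal M)$. ∎

## 6 Deriving Previous Results

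If $I$ is finite, then one fixed tour through $I$ witnesses $\delta\preceq\delta'$ for any two constraints. Theorem 4.2(1) thus yields the discrete-time case of [8, Corollary 9.7].

Now let $I$ be countably infinite, and let $\delta$ be bounded above. By Theorem 4.2(1), the same contexts solve $\delta^\circ$ and slack $0$. By Theorem 5.4, therefore, $\delta$ and simultaneous response are equivalent in every context of size less than $\mathrm{non}(\mathcal{MA})$, and in particular in every countable context.

For these contexts, this is the strongly connected, discrete-time case of [8, Corollary 9.15], without the restriction to finite-influence protocols. Theorem 5.6 shows that the restriction cannot be dropped at size $\mathrm{non}(\mathcal{MA})$.

## 7 Discussion and Open Questions

For countably many responders, our separations between constant slacks need uncountably many agents, and Theorem 5.8 shows that this is unavoidable. The reason lies in the guarantee of eventual delivery. In a countable context, the environment can keep all but finitely many relays waiting at every time. In an uncountable one, uncountably many relays must have heard the alarm by some time. What remains to the environment is the choice of which ones, and our thresholds measure how much that choice is worth.

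Theorem 5.4 determines $\mathrm{sep}(\delta,\delta^\circ)$ for every constraint $\delta$ on a countably infinite set. For a general pair of such constraints, our results give only the following.

- If $\delta(o,\cdot)-\delta'(o,\cdot)$ is unbounded above, then $\mathrm{sep}(\delta,\delta')=\aleph_0$. Indeed, a single relay with $f(j)=\max\{1,\delta(o,j)\}$ is a hub for $\delta$ but not for $\delta'$, so Theorem 5.8(1) applies.
- Otherwise, $\delta^\circ\preceq\delta'$. By Theorems 4.2 and 5.4, $\mathrm{sep}(\delta,\delta')$ then lies between $\mathrm{non}(\mathcal{MA})$ and $\mathrm{non}(\mathcal M)$ whenever it exists.

We do not know whether a value strictly between these two cardinals can occur.

Finally, our proof of Theorem 3.2 uses both strong connectivity and induction on time. We leave open its extension to constraints with one-sided dependencies, and to the continuous-time model of [8, Appendix A].
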